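# Efficient estimation of a bivariate conditional copula under right censoring, with a tail criterion for convergence on the whole unit square

Claude

*Autonomous unpublished manuscript*

**Abstract:** A pair $(Y_1,Y_2)$ is observed along a fixed design, with $Y_1$ subject to conditionally independent right censoring. Bouezmarni, Camirand Lemyre and El Ghouch (2019) obtained an asymptotic representation for kernel estimators of the conditional distribution and copula on a truncated domain. We improve their result by means of a stratified estimator. Suppose that, in Hellinger distance, the law of the pair is Lipschitz in the covariate and the censoring law is continuous in it. On the truncated domain, the estimator then has the least covariance of any regular estimator for the given smoothing weights, and censoring adds nothing to its first-order bias. Suppose further that the censoring law is Lipschitz, the bandwidth is at most of the usual order, and the rescaled complete-data bias converges. Weak convergence then holds without truncation, under a series condition strictly weaker than the classical integrability condition. This gives a central limit theorem for the conditional Kendall's tau. With sufficient follow-up and a nondegeneracy condition on the copula, the series condition is also necessary for any regular estimator to exist on the unit square. The statements on the copula process assume continuous first-order partial derivatives.

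**MSC 2020 subject classifications:** Primary 62G20, 62N02; secondary 62H05.

**Keywords and phrases:** Conditional copula, convolution theorem, Hellinger distance, Kendall's tau, right censoring, weak convergence.

## 1. Introduction

A covariate may act on the association between two responses as well as on each response separately. Conditional copulas isolate the first effect. Let $F_x$ be the distribution of $Y=(Y_1,Y_2)$ given $X=x$, with continuous margins $F_{1x}$ and $F_{2x}$. Its copula is

$$\mathcal C_x(u,v)=F_x\{F_{1x}^{-1}(u),F_{2x}^{-1}(v)\}.\tag{1.1}$$

Kernel estimators of $\mathcal C_x$ from complete data were developed in [8] and [19].

When $Y_1$ is a lifetime, one often sees only $T=\min(Y_1,C)$ and $\delta=\mathbb I(Y_1\le C)$, where the censoring time $C$ has conditional distribution $G_x$. Bouezmarni, Camirand Lemyre and El Ghouch [3] treat this case by inverse-probability weighting. Their Theorem 3.1 represents the resulting estimator of $F_x$ as a sum of independent terms, and weak convergence of the copula process follows. Three limitations remain. The upper tail of $Y_1$ is excluded, which obstructs inference on Kendall's tau, as their Section 5 points out. The joint estimator ignores $Y_2$ for censored subjects, which costs precision. Finally, $G_x$ must be twice differentiable in $x$, and its derivatives enter the bias.

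Without a covariate, efficient estimators of a censored bivariate distribution were built by Akritas [1], by smoothing in the uncensored variable, and by van der Laan [17], by discretization. The form of the efficient influence function, and the gain from fitting an unnecessarily large censoring model, go back to Robins and Rotnitzky [15]. The recent paper [7] proves weak convergence for a bivariate estimator on a rectangle where the risk probabilities are bounded below.

Convergence of the Kaplan–Meier estimator on the whole line was studied by Gill [9] and Ying [21]; see [5] for rates. The classical condition of [21] reads, in our notation,

$$\int \frac{\mathrm dF_{1x}}{1-G_x}<\infty.\tag{1.2}$$

Volgushev and Dette [20] give sufficient conditions for convergence of Beran's estimator [2] on its maximal domain. Gribkova and Lopez [10] obtain convergence of unconditional censored copula processes on $[0,1]^2$ under tail conditions. We know of no efficiency result and no untruncated limit theorem for a nonparametric conditional copula under censoring.

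We address all three limitations with one estimator. Assume that $z\mapsto F_z$ is Lipschitz in Hellinger distance.

1. On the domain of [3], the estimator is linear in the efficient influence function and has the complete-data bias. The map $z\mapsto G_z$ need only be Hellinger continuous at $x$, and no densities are required.
2. If $z\mapsto G_z$ is also Lipschitz at $x$, and standard conditions on the bandwidth and the bias hold, the truncation can be removed under a series condition (T) strictly weaker than (1.2).
3. With sufficient follow-up and a smooth copula that is nondegenerate in the tail, no estimator is regular on $[0,1]^2$ when (T) fails.

The main device for handling the covariate is Lemma F.1. It compares a mixture of independent-censoring models with a single such model, and the error is a product of two Hellinger distances. This bound remains usable far into the tail.

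Section 2 defines the estimator and Section 3 states the results. Section 4 gives an exact comparison with [3], and Section 5 concludes. The assumptions are listed in Appendix A. Appendices B to E contain the proofs, which draw on the auxiliary results of Appendices F and G.

## 2. A stratified inverse-probability estimator of $\mathcal C_x$

The model is that of [3]. The design points $x_1,\dots,x_n$ are fixed, the pairs $(Y_i,C_i)$ are independent with laws $F_{x_i}\otimes G_{x_i}$, and we observe $O_i=(T_i,\delta_i,Y_{2i})$. Let $w_i=w_{ni}(x,h)$ be nonnegative weights that sum to one and vanish when $|x_i-x|>h$. Put

$$N=\Big(\sum_i w_i^2\Big)^{-1},\qquad F_w=\sum_i w_iF_{x_i}.$$

For the usual kernel weights, $N$ is asymptotically proportional to $nh$. The complete-data kernel estimator has mean $F_w$, so $F_w-F_x$ is the complete-data bias.

Cut $[x-h,x+h]$ into $r$ *slices* of equal length. Cut $\mathbb R$ into the intervals $B_j=\{y:(j-1)/m<\Phi(y)\le j/m\}$, $1\le j\le m$, where $\Phi$ is a fixed continuous and strictly increasing distribution function. A *stratum* $c$ consists of a slice and an interval. We write $i\in c$ if $w_i>0$, $x_i$ lies in the slice and $Y_{2i}$ lies in the interval. Define

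$$L_c(t,y)=\sum_{i\in c}w_i\mathbb I(T_i>t,Y_{2i}\le y),\qquad 
\widehat K_c(t)=\prod_{i\in c:\,T_i\le t,\,\delta_i=0}\Big\{1-\frac{w_i}{L_c(T_i-)}\Big\},$$

and $\widehat A_c(t,y)=L_c(t,y)/\widehat K_c(t)$. Throughout, $0/0=0$, and an omitted argument $y$ means $y=\infty$. Dividing a risk set by a Kaplan–Meier estimate of the censoring survival function is the device of [12]. Adding up Kaplan–Meier curves over strata of an auxiliary variable follows [13].

Let $L_0,\widehat K_0,\widehat A_0$ be the same objects for the single stratum containing all observations of positive weight. Fine strata become empty in the tail, so we pool them once the risk set falls below a level $\eta$:

$$\widehat A(t,y)=\begin{cases}\sum_c\widehat A_c(t,y),&L_0(t)\ge\eta,\\ \widehat A_0(t,y),&L_0(t)<\eta,\end{cases}
\qquad \widehat F_x(t,y)=\sum_iw_i\mathbb I(Y_{2i}\le y)-\widehat A(t,y).\tag{2.1}$$

The intervals $B_j$ reduce the variance, and the slices remove the bias due to censoring.

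For a function $H$ on $\mathcal T=[0,\infty]\times[-\infty,\infty]$, put $H_1=H(\cdot,\infty)$, $H_2=H(\infty,\cdot)$ and $H_j^{-1}(u)=\inf\{s:H_j(s)\ge u\}$. Following (1.1), set

$$\Gamma(H)(u,v)=H\{H_1^{-1}(u),H_2^{-1}(v)\},\qquad \widehat{\mathcal C}_x=\Gamma(\widehat F_x).\tag{2.2}$$

If no observation is censored, (2.2) is the estimator of [8, 19]. When $Nh^4=O(\log N)$, an admissible tuning that uses no knowledge of the distributions is

$$r=\lceil h\sqrt N\rceil,\qquad m=1/\eta=\lceil\log N\rceil.\tag{2.3}$$

## 3. Main theoretical results

We study the processes

$$\mathbb F_x=\sqrt N(\widehat F_x-F_w)\quad\text{and}\quad\mathbb B_x=\sqrt N(\widehat{\mathcal C}_x-\mathcal C_x).$$

We first give a representation of $\mathbb F_x$, then the weak limits, and finally the lower bounds. The labelled assumptions other than (T) are in Appendix A. Moments of a generic $(Y,C)$ or $O$ are taken under $F_x\otimes G_x$.

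### 3.1. Asymptotic representation of $\mathbb F_x$

Write $S=1-F_{1x}$ and $K=1-G_x$. Let $\tau=\sup\{t:S(t)>0\}$ and $\bar\tau=\sup\{t:S(t)K(t)>0\}$. For $\mathfrak t<\bar\tau$, put $\mathcal T_{\mathfrak t}=([0,\mathfrak t]\cup\{\infty\})\times[-\infty,\infty]$. Let $S(\cdot\mid Y_2)$ be a regular conditional survival function of $Y_1$ given $Y_2$ under $F_x$. For $s\le t<\bar\tau$, define

$$M(s)=\mathbb I(T\le s,\delta=0)-\int_0^{s\wedge T}\frac{\mathrm dG_x}{K},\qquad Q_{t,y}(s)=\mathbb I(Y_2\le y)\frac{S(t\mid Y_2)}{S(s\mid Y_2)},$$

$$f_{t,y}=\frac{\mathbb I(T>t,Y_2\le y)}{K(t)}+\int_0^tQ_{t,y}(s)\frac{\mathrm dM(s)}{K(s)}.$$

Set $f_{\infty,y}=0$ and $\psi_{t,y}(O)=\mathbb I(Y_2\le y)-f_{t,y}-F_x(t,y)$.

For the tail, let $t_0=0$, $t_k=F_{1x}^{-1}(1-2^{-k})$ and $\varepsilon_k=S(t_k)/K(t_k)\in(0,\infty]$. Our condition is

$$\sum_{k\ge1}\exp(-c/\varepsilon_k)<\infty\quad\text{for every }c>0.\tag{T}$$

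It implies $\varepsilon_k\to0$ and $\bar\tau=\tau$.

**Theorem 3.1.** *Assume (W), (P), $(\mathcal C_1)$ and $(\mathcal C_2)$.*

*(a) For every $\mathfrak t<\bar\tau$, uniformly on $\mathcal T_{\mathfrak t}$,*

$$\mathbb F_x(t,y)=\sqrt N\sum_{i=1}^nw_i\{\psi_{t,y}(O_i)-\mathrm E\psi_{t,y}(O_i)\}+o_{\mathbb P}(1).\tag{3.1}$$

*(b) Assume also $(\mathcal C_3)$, (B) and (T). For every $\alpha>0$ there is $\mathfrak t<\tau$ such that*

$$\limsup_{n\to\infty}\mathbb P\Big\{\sup_{t>\mathfrak t,\,y}|\mathbb F_x(t,y)-\mathbb F_x(\infty,y)|>3\alpha\Big\}\le\alpha.\tag{3.2}$$

*Consequently, for some $\mathfrak t_n\uparrow\tau$, (3.1) holds uniformly on all of $\mathcal T$ when $\psi_{t,y}$ is replaced by $\psi_{\infty,y}$ for $t>\mathfrak t_n$.*

**Remark 3.2.** The part of the integral (1.2) over $(t_{k-1},t_k]$ lies between $\varepsilon_{k-1}/2$ and $\varepsilon_k$. Thus (1.2) says that $\sum\varepsilon_k<\infty$, which implies (T). Condition (T) already holds if $\varepsilon_k\log k\to0$. It has the form of the Chibisov–O'Reilly test for weighted empirical processes [14].

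### 3.2. Weak convergence of $\mathbb F_x$

Let $\varphi_{t,y}=\mathbb I(Y_1\le t,Y_2\le y)$ and $\mathcal G_s=\sigma\{Y_2,\,Y_1\mathbb I(Y_1\le s)\}$. For bounded functions of $Y$, define, whenever the integral converges,

$$\Sigma(\varphi,\varphi')=\operatorname{cov}(\varphi,\varphi')+\int_0^{\bar\tau}\mathrm E\{\operatorname{cov}(\varphi,\varphi'\mid\mathcal G_s)\}\frac{\mathrm dG_x(s)}{K(s)^2}.$$

Let $\mathbb G$ be a centred Gaussian process with covariance $\Sigma(\varphi_{t,y},\varphi_{t',y'})$. We equip $\mathcal T$ with the semimetric

$$\rho\{(t,y),(t',y')\}=|F_{1x}(t)-F_{1x}(t')|+|F_{2x}(y)-F_{2x}(y')|.$$

Condition (B) states that $\sqrt N(F_w-F_x)$ has a uniformly $\rho$-continuous limit $\beta$.

**Corollary 3.3.** *(a) Under the conditions of Theorem 3.1(a), $\mathbb F_x\rightsquigarrow\mathbb G$ in $l^\infty(\mathcal T_{\mathfrak t})$.*

*(b) Under the conditions of Theorem 3.1(b), $\mathbb F_x\rightsquigarrow\mathbb G$ in $l^\infty(\mathcal T)$.*

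*In both cases $\mathbb G$ is tight, with uniformly $\rho$-continuous paths, and under (B) we have $\sqrt N(\widehat F_x-F_x)\rightsquigarrow\mathbb G+\beta$.*

**Remark 3.4.** Let $\varphi$ be a linear combination of the $\varphi_{t,y}$, $(t,y)\in\mathcal T_{\mathfrak t}$, and let $\psi_\varphi$ be the same combination of the $\psi_{t,y}$. By Appendix G.1, every $\chi(O)$ with $\mathrm E(\chi\mid Y)=\varphi-\mathrm E\varphi$ satisfies

$$\operatorname{var}\chi=\Sigma(\varphi,\varphi)+\operatorname{var}(\chi-\psi_\varphi).$$

The influence functions of [3] have this property in both of their bandwidth regimes. They are built from inverse-probability terms, fully observed terms and integrals against $M$. On the common scale $\sqrt N$, the covariances in [3] are therefore never smaller than ours. Section 4 shows that the variance ratio can be arbitrarily large.

### 3.3. Weak convergence of $\mathbb B_x$

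For a function $X$ on $\mathcal T$, and with $t=F_{1x}^{-1}(u)$ and $y=F_{2x}^{-1}(v)$, put

$$\dot\Gamma(X)(u,v)=X(t,y)-\mathcal C_x^{[1]}(u,v)X(t,\infty)-\mathcal C_x^{[2]}(u,v)X(\infty,y).$$

Here $\mathcal C_x^{[j]}$ is the $j$th partial derivative, set to zero when the $j$th argument is $0$ or $1$.

**Proposition 3.5.** *Assume (B) and $(\mathcal D)$.*

*(a) Under the conditions of Theorem 3.1(a), $\mathbb B_x\rightsquigarrow\dot\Gamma(\mathbb G+\beta)$ in $l^\infty([0,u_0]\times[0,1])$ for every $u_0<F_{1x}(\bar\tau)$.*

*(b) Under the conditions of Theorem 3.1(b), this convergence holds in $l^\infty([0,1]^2)$.*

The function $\widehat F_x$ need not be monotone. Among distribution functions on $(0,\infty)\times\mathbb R$ with continuous margins, choose $\widetilde F_x$ whose uniform distance to $\widehat F_x$ is within $1/N$ of the infimum. Then $\widetilde{\mathcal C}_x=\Gamma(\widetilde F_x)$ is a genuine copula. Let $\mathfrak T(\mathcal C)=4\int\mathcal C\,\mathrm d\mathcal C-1$ denote Kendall's tau.

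**Proposition 3.6.** *Under the conditions of Theorem 3.1(b), $\|\widetilde F_x-\widehat F_x\|_\infty=o_{\mathbb P}(N^{-1/2})$ and*

$$\sqrt N\{\mathfrak T(\widetilde{\mathcal C}_x)-\mathfrak T(\mathcal C_x)\}\rightsquigarrow\mathcal N\{\dot{\mathfrak T}(\beta),\Sigma(\varphi_{\mathfrak T},\varphi_{\mathfrak T})\},$$

*where $\varphi_{\mathfrak T}=4\{2F_x(Y)-F_{1x}(Y_1)-F_{2x}(Y_2)\}$ and*

$$\dot{\mathfrak T}(X)=4\int\{2X(t,y)-X(t,\infty)-X(\infty,y)\}\,\mathrm dF_x(t,y).$$

*If $(\mathcal D)$ holds, Proposition 3.5(b) also applies to $\widetilde{\mathcal C}_x$.*

### 3.4. Optimality of the covariance and of the tail condition

Variance can always be traded for bias by changing the weights, so we compare estimators at given weights. For a bounded measurable $g(Y)$, let $F^g_{i}$ have density $1+\sqrt Nw_i(g-\int g\,\mathrm dF_{x_i})$ with respect to $F_{x_i}$. Under (W) this is a probability law for large $n$. Let $\mathbb P^g$ be the law of the sample when $Y_i\sim F_i^g$ and the censoring laws are unchanged. Let $\mathcal C_n^g$ be the copula of $\sum_iw_iF_i^g$.

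An estimator $\mathcal C_n^*$ is *regular on* $\mathcal U\subset[0,1]^2$ if, under every $\mathbb P^g$, the process $\sqrt N(\mathcal C_n^*-\mathcal C_n^g)$ converges weakly in $l^\infty(\mathcal U)$ to one and the same tight limit $\mathbb L$. With equal weights and no covariate effect, this is Hájek's usual notion.

**Theorem 3.7.** *Assume (W), $(\mathcal C_1)$, $(\mathcal C_2)$, (B) and $(\mathcal D)$. Let $\mathcal U=[0,u_0]\times[0,1]$, where either $u_0<F_{1x}(\bar\tau)$, or $u_0=1$ and $\bar\tau=\tau$.*

*(a) For any estimator that is regular on $\mathcal U$, each finite-dimensional law of $\mathbb L$ is the convolution of the corresponding law of $\dot\Gamma(\mathbb G)$ with a probability measure.*

*(b) In each case of Proposition 3.5, $\widehat{\mathcal C}_x$ is regular on the stated domain, with $\mathbb L=\dot\Gamma(\mathbb G)$.*

*(c) If $\bar\tau=\tau$, the nondegeneracy condition (N) holds and (T) fails, then no estimator is regular on $[0,1]^2$.*

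Thus, under these assumptions together with $(\mathcal C_3)$, (N) and $\bar\tau=\tau$, a regular estimator on the unit square exists if and only if (T) holds. When one exists, $\widehat{\mathcal C}_x$ with the tuning (2.3) is efficient.

## 4. Illustrative example

Let $\mathcal C_x(u,v)=uv$ and $\bar\tau=\tau$, and suppose that the smoothness and weight conditions of both papers hold. Write $k(s)=K\{F_{1x}^{-1}(s)\}$, $U=F_{1x}(Y_1)$ and $V=F_{2x}(Y_2)$.

In the copula representation of [3], the terms due to estimating $G_x$ cancel at independence. The influence function that remains is $\{\delta\mathbb I(U\le u)/k(U)-u\}\{\mathbb I(V\le v)-v\}$. Its variance is

$$v(1-v)\Big\{\int_0^u\frac{\mathrm ds}{k(s)}-u^2\Big\}.\tag{4.1}$$

Our limiting variance is $\Sigma(\varphi,\varphi)$ with $\varphi=\{\mathbb I(U\le u)-u\}\{\mathbb I(V\le v)-v\}$. After an integration by parts it equals

$$v(1-v)(1-u)^2\int_0^u\frac{\mathrm ds}{(1-s)^2k(s)}.\tag{4.2}$$

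First let $Y_1$ and $C$ be exponential, so that $k(s)=(1-s)^\gamma$ for some $\gamma>0$. Condition (T) holds exactly when $\gamma<1$, that is, when the censoring probability is below one half. In that case (4.2) tends to zero as $u\uparrow1$, while (4.1) tends to $v(1-v)\gamma/(1-\gamma)$. With 40% censoring, the ratio of (4.1) to (4.2) is about $2.9$ at $u=0.9$. The variance in Proposition 3.6 is $4/\{3(3-\gamma)\}$. For $\gamma\ge1$, Theorem 3.7(c) applies.

Next let $S(t)=e^{-t}$ and $K(t)=(1+t)e^{-t}$, which gives 25% censoring. Here (1.2) fails and (4.1) is unbounded in $u$, so the copula process of [3] has no tight limit on the square. However, $\varepsilon_k=1/(1+k\log2)$, so (T) holds and Propositions 3.5(b) and 3.6 apply.

## 5. Conclusion and discussion

Stratifying the censoring correction on both the covariate and the uncensored response gives the efficient covariance and the complete-data bias. Under the additional conditions of Theorem 3.1(b), pooling the strata in the tail carries these properties to the whole square.

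The results concern one fixed $x$, and efficiency is relative to the chosen weights. The necessity of (T) is proved under (N), which excludes, for instance, a lifetime that is a function of $Y_2$. Our assumptions require less differentiability than those of [3] but are not implied by them: we use nonnegative weights of order $1/N$ and Hellinger bounds over the whole support. The finite-sample choice of $r$, $m$ and $\eta$ has not been studied here.

## Appendix A. Assumptions

### Appendix A.1. Distribution functions

Let $d(\mu,\mu')^2=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2$. We use three standard facts: $d^2$ is convex, $\|\mu-\mu'\|_{\rm TV}\le2d(\mu,\mu')$, and $|\sqrt{\mu(E)}-\sqrt{\mu'(E)}|\le d(\mu,\mu')$ for every event $E$. Below, $z$ and $z'$ range over a neighbourhood of $x$, and $\Lambda$ is a constant.

$(\mathcal C_1)$ $Y_1$ and $C$ are positive, and $F_{1z}$, $F_{2z}$, $G_z$ are continuous.

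$(\mathcal C_2)$ $d(F_z,F_{z'})\le\Lambda|z-z'|$, and $d(G_z,G_x)\to0$ as $z\to x$.

$(\mathcal C_3)$ $d(G_z,G_x)\le\Lambda|z-x|$, and $Nh^4=O(1)$.

(B) $\sqrt N(F_w-F_x)\to\beta$ uniformly on $\mathcal T$, with $\beta$ uniformly $\rho$-continuous.

$(\mathcal D)$ $\mathcal C_x^{[1]}$ exists and is continuous on $(0,1)\times[0,1]$, and likewise $\mathcal C_x^{[2]}$ on $[0,1]\times(0,1)$.

(N) $\liminf_k2^k\,\mathrm E\operatorname{var}\{\mathbb I(Y_1>t_k)\mid\mathcal G_{t_{k-1}}\}>0$.

Condition $(\mathcal C_3)$ allows $h\asymp n^{-1/5}$. Appendix G.2 derives the Hellinger bounds and (B) from differentiability in $z$.

Condition (N) depends only on the copula. With $p_k(v)=\mathbb P(U>1-2^{-k}\mid V=v)$ and $(U,V)\sim\mathcal C_x$, the expectation in (N) is $\int_0^1p_k(1-p_k/p_{k-1})\,\mathrm dv$. Hence (N) holds if the copula has a density bounded away from $0$ and $\infty$ on $[u_1,1]\times I$, for some $u_1<1$ and some interval $I$ of positive length. This covers the independence and Frank copulas, and the Clayton copulas with positive parameter.

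### Appendix A.2. Weights and tuning parameters

(W) The weights are deterministic and nonnegative, sum to one, and vanish for $|x_i-x|>h$. Moreover $h\to0$, $N\to\infty$, and $\max_iw_i\le\kappa/N$ for a constant $\kappa$.

(P) $m\to\infty$, $\eta\to0$, and $rm/\eta=O(N^\theta)$ for some $\theta<1/3$. Moreover $\sqrt N(h/r)\,b\to0$, where $b$ is the largest value of $d(G_{x_i},G_{x_j})$ over pairs in a common slice.

Since $b\to0$ under $(\mathcal C_2)$, the last requirement holds for $r=\lceil h\sqrt N\rceil$. Under $(\mathcal C_3)$ it holds for any $r\to\infty$.

## Appendix B. Proof of Theorem 3.1

We use two stratifications: the *fine* one, with $rm$ strata, and the *pooled* one, whose only slice and only stratum carry the index $0$. The following notation applies to either. The letter $D$ denotes constants that may change from line to line.

For a slice $\ell$ of total weight $\pi_\ell>0$, let $F^\ell$ and $G^\ell$ be the averages of its $F_{x_i}$ and $G_{x_i}$, with weights $w_i/\pi_\ell$. Let $K^\ell=1-G^\ell$, and define $M^\ell$ like $M$ with $G^\ell$ in place of $G_x$. Attach to each subject its slice $\ell_i$. With $\Delta_o$ the unit mass at $o$, put

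$$P_n=\sum_iw_i\Delta_{(\ell_i,Y_i,C_i)},\qquad\bar P=\mathrm EP_n,\qquad P^\circ=\sum_\ell\pi_\ell\,\Delta_\ell\otimes F^\ell\otimes G^\ell.$$

Under $P^\circ$, censoring is exactly independent within each slice.

Let $a$ and $b$ be the largest Hellinger distances within a slice among the $F_{x_i}$ and among the $G_{x_i}$, respectively. For the fine stratification, $\sqrt Nab\to0$ by $(\mathcal C_2)$ and (P). For the pooled one, $\sqrt Nab=O(1)$ under $(\mathcal C_3)$.

For a stratum $c$ in slice $\ell$, with indicator $\mathbb I_c$, define

$$A_c(t,y)=P^\circ\{\mathbb I_c\mathbb I(Y_1>t,Y_2\le y)\},\qquad Z_c(J)=P_n\Big(\mathbb I_c\int_J\frac{\mathrm dM^\ell}{K^\ell}\Big).$$

The function averaged in $Z_c(J)$ has $P^\circ$-mean zero. Also $A(t,y):=\sum_cA_c(t,y)=F_w(\infty,y)-F_w(t,y)$, so that

$$\mathbb F_x(t,y)-\mathbb F_x(\infty,y)=-\sqrt N(\widehat A-A)(t,y).\tag{B.1}$$

The function $t\mapsto\widehat A_c(t)$ is nonincreasing and right-continuous. As long as $L_c$ and $K^\ell$ are positive, the product rule gives $\mathrm d(\widehat K_c/K^\ell)(s)=-\mathrm dZ_c(s)/\widehat A_c(s-)$. Integrating and multiplying by $\widehat A_c(t,y)$, we get

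$$\widehat A_c(t,y)=\frac{L_c(t,y)}{K^\ell(t)}+\int_0^t\frac{\widehat A_c(t,y)}{\widehat A_c(s-)}\,\mathrm dZ_c(s)\qquad\text{if }K^\ell(t)>0.\tag{B.2}$$

This remains true when $L_c(t)=0$, since all terms then vanish. It is a Duhamel-type relative of Efron's self-consistency equation [6].

Replacing the estimated ratio by its population value leads to the function defined on stratum $c$ by

$$f^\circ_{t,y}=\frac{\mathbb I(T>t,Y_2\le y)}{K^\ell(t)}+\int_0^t\frac{A_c(t,y)}{A_c(s)}\frac{\mathrm dM^\ell(s)}{K^\ell(s)}.$$

It satisfies $P^\circ f^\circ_{t,y}=A(t,y)$.

For a signed measure $Z$ and an interval $J$, let $\|Z\|_J$ be the supremum of $|Z(J')|$ over subintervals $J'\subset J$. Integration over level sets gives

$$\Big|\int_Jq\,\mathrm dZ\Big|\le(\sup_Jq)\,\|Z\|_J\qquad\text{for monotone }q\ge0.\tag{B.3}$$

For $q$ of bounded variation, the same bound holds with $\sup_J|q|$ plus the variation of $q$ on $J$ in place of $\sup_Jq$.

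### Appendix B.1. Negligibility of the error in the estimated ratios

**Lemma B.1.** *Consider the fine stratification under the conditions of Theorem 3.1(a). If $t^*=t_n^*$ is deterministic and $\min_\ell K^\ell(t^*)\ge\eta/4$, then*

$$\sup_{t\le t^*,\,y}\Big|\sum_c\widehat A_c(t,y)-P_nf^\circ_{t,y}\Big|=o_{\mathbb P}(N^{-1/2}).$$

*Proof.* By (B.2), the difference is $\sum_cR_c$, where

$$R_c=\int_0^t(\hat q-q)\,\mathrm dZ_c,\qquad\hat q(s)=\frac{\widehat A_c(t,y)}{\widehat A_c(s-)},\qquad q(s)=\frac{A_c(t,y)}{A_c(s)}.$$

Both ratios are nondecreasing on $(0,t]$, with values in $[0,1]$.

Put $\lambda=\log N$, $\nu=N\eta$ and $p_c=A_c(0)+1/(rm)$. Then $\sum_cp_c\le2$, and $p_c\nu\ge1$ for large $n$. Apply Lemmas F.2(a) and F.3 with $\xi=3\lambda$ in each stratum. By (B.2) and (B.3), with probability tending to one,

$$\sup_{t\le t^*,\,y}|\widehat A_c-A_c|(t,y)\le e_c:=D_1\lambda(p_c/\nu)^{1/2}\quad\text{for all }c,\tag{B.4}$$

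where $D_1\ge1$ is a fixed constant.

Split $(0,t^*]$ into the deterministic intervals

$$J_{cj}=\{s:(j-1)e_c\le A_c(s)<je_c\}.$$

For large $n$, only indices $1\le j\le N$ occur. Let $v_{cj}$ be the increment of $1/K^\ell$ over $J_{cj}$, so that $\sum_jv_{cj}\le4/\eta$. Use the last bound of Lemma F.3, again with $\xi=3\lambda$, and a union bound over at most $N^2$ pairs. With probability tending to one,

$$\|Z_c\|_{J_{cj}}\le D\lambda\{(je_cv_{cj}/N)^{1/2}+\nu^{-1}\}\quad\text{for all }c,j.\tag{B.5}$$

On $J_{cj}\cap(0,t]$, the variation of $q$ is at most $\min\{1,1/(j-1)\}\le2/j$. By (B.4),

$$|\hat q-q|(s)\le\min\{1,2e_c/A_c(s)\}\le3/j$$

on the same set. The monotone function $\hat q$ therefore has variation at most $8/j$ there. The bounded-variation form of (B.3), together with (B.5) and the Cauchy–Schwarz inequality, gives

$$|R_c|\le\sum_j\frac{13}{j}\|Z_c\|_{J_{cj}}\le D\lambda\Big\{\Big(\frac{e_c\lambda}{\nu}\Big)^{1/2}+\frac\lambda\nu\Big\}\le D\lambda^2(p_c^{1/4}\nu^{-3/4}+\nu^{-1}),$$

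uniformly in $(t,y)$. By Hölder's inequality,

$$\sum_c|R_c|\le D\lambda^2\{(rm/\nu)^{3/4}+rm/\nu\}=O(\lambda^2N^{-3(1-\theta)/4}).$$

This is $o(N^{-1/2})$ because $\theta<1/3$. □

### Appendix B.2. Proof of part (a)

Fix $\mathfrak t<\bar\tau$ and use the fine stratification. Uniformly in $\ell$, we have $F^\ell\to F_x$ and $G^\ell\to G_x$ in total variation. Also $L_0(\mathfrak t)\to S(\mathfrak t)K(\mathfrak t)>0$ in probability. Lemma B.1 therefore yields

$$\widehat A-A=(P_n-P^\circ)f^\circ_{t,y}+o_{\mathbb P}(N^{-1/2})\quad\text{uniformly in }t\le\mathfrak t\text{ and }y.$$

We claim that

$$\sup_{t\le\mathfrak t,\,y}P^\circ(f^\circ_{t,y}-f_{t,y})^2\to0.\tag{B.6}$$

The functions involved are uniformly bounded. Hence, in each slice, we may replace $F^\ell\otimes G^\ell$ by $F_x\otimes G_x$. We may also replace $(K^\ell,M^\ell)$ by $(K,M)$, because $\mathrm d(1/K^\ell)\to\mathrm d(1/K)$ in total variation on $[0,\mathfrak t]$. Both replacements cost $o(1)$ uniformly. Given $Y$, the process $M$ is a martingale. Its isometry turns the remaining second moment into

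$$\int_0^t\mathrm E\Big[\mathbb I(Y_1>s)\Big\{\frac{A_c(t,y)}{A_c(s)}-Q_{t,y}(s)\Big\}^2\Big]\,\mathrm d(1/K)(s),\tag{B.7}$$

where $c$ is determined by $\ell$ and $Y_2$.

Fix $s$ and let $\mu_s(\mathrm dy_2)=F_x(Y_1>s,Y_2\in\mathrm dy_2)$. Let $\Pi_m$ be the operator that averages over each $B_j$ with respect to $\mu_s$. The ratio in (B.7) is the $F^\ell$-probability of $\{Y_1>t,Y_2\le y\}$ given $Y_1>s$ and $Y_2\in B_j$. The same conditional probability under $F_x$ is $\Pi_mQ_{t,y}(s)$. By Lemma F.4, their distance in $L^2(\mu_s)$ tends to zero, uniformly in $\ell,t,y$.

The $\Pi_m$ are contractions of $L^2(\mu_s)$. They converge to the identity on continuous functions of compact support, hence strongly, hence uniformly on totally bounded sets. The family $\{Q_{t,y}(s)\}_{t\ge s,\,y}$ is totally bounded, since it is the image of a totally bounded family of quadrant indicators under a conditional expectation. So the integrand in (B.7) tends to zero, uniformly in $\ell,t,y$, for each $s$. Dominated convergence proves (B.6).

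By (B.6) and Lemmas F.2(b) and F.3, we may replace $f^\circ_{t,y}$ by $f_{t,y}$. By Lemma F.1, $\sqrt N\sup|(\bar P-P^\circ)f_{t,y}|=O(\sqrt Nab)\to0$. Combining this with (B.1) and $\mathbb F_x(\infty,y)=\sqrt N(P_n-\bar P)\mathbb I(Y_2\le y)$ gives (3.1). □

### Appendix B.3. Proof of part (b)

It suffices to take $\alpha\in(0,1)$. Let $J_k=(t_{k-1},t_k]$, and let $k_n$ be the largest $k$ with $2^{-k}\ge\alpha N^{-1/2}$.

*Step 1: comparison of the tails.* Uniformly on $[0,t_{k_n}]$ and over the slices of both stratifications,

$$A(t)/S(t)\to1,\qquad K^\ell(t)/K(t)\to1.\tag{B.8}$$

For the first limit, note that $\sqrt NS\ge\alpha$ on this range and $\sqrt N|A(t)-S(t)|\le|\beta(t,\infty)|+o(1)$. As $t\uparrow\tau$, we have $\beta(t,\infty)\to\beta(\infty,\infty)=0$. Away from $\tau$, $S$ is bounded below. For the second limit, $|\sqrt{K^\ell}-\sqrt K|\le\Lambda h=O(N^{-1/4})$, whereas $K\ge\alpha N^{-1/2}/\varepsilon_{k_n}$ and $\varepsilon_{k_n}\to0$.

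*Step 2: bounds on the blocks.* Let $W_k/\sqrt N$ be the largest of

$$\sup_{t\in J_k,\,y}|P_nf^\circ_{t,y}-A(t,y)|,\qquad\sup_{t\in J_k,\,y}\Big|\frac{L_0(t,y)}{K^0(t)}-A(t,y)\Big|,\qquad\|Z_0\|_{J_k}.$$

The first quantity refers to the fine stratification, and the other two to the pooled one. By Lemma F.3 and (B.8), for large $n$ and $k\le k_n$, the three classes have envelopes satisfying

$$P^\circ\mathfrak F^2\le D\varepsilon_k,\qquad\|\mathfrak F\|_\infty\le D2^k\varepsilon_k\le D\varepsilon_k\sqrt N/\alpha.$$

Apply Lemma F.2(a) with $\xi=c_0/\varepsilon_k$. The resulting threshold is $D(\sqrt{c_0}+c_0/\alpha)$, which is at most $\alpha/100$ for a small $c_0=c_0(\alpha)$. Hence

$$\mathbb P(W_k>\alpha/100)\le3\exp(-c_0/\varepsilon_k)\qquad\text{if }k\le k_n\text{ and }\varepsilon_k\le c_0.$$

By (T), there is $k_0$ such that the event $\Omega_n=\{W_k\le\alpha/100\text{ for all }k_0<k\le k_n\}$ has probability at least $1-\alpha$ for large $n$. The same lemma gives $W^*:=\sum_{k\le k_0}2^{k+1}W_k=O_{\mathbb P}(1)$. From now on we work on $\Omega_n$.

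*Step 3: the stratified range.* Choose $t^*$ with $S(t^*)K(t^*)=\eta/2$. By (P), $\eta\sqrt N\to\infty$, so $t^*<t_{k_n}$ for large $n$. Then (B.8) gives $\min_\ell K^\ell(t^*)\ge\eta/4$. Moreover,

$$L_0(t^*)=A(t^*)K^0(t^*)+O_{\mathbb P}(N^{-1/2}),$$

which is below $\eta$ with probability tending to one. In that case the first line of (2.1) is used only for $t\le t^*$. By Lemma B.1,

$$\sqrt N|\widehat A-A|(t,y)\le\alpha/100+o_{\mathbb P}(1)$$

uniformly over $y$ and over $t>t_{k_0}$ with $L_0(t)\ge\eta$.

*Step 4: the pooled range.* Let $\sigma=\inf\{s:\widehat A_0(s)<S(s)/2\}$ and $\zeta(t)=\int_0^t\mathrm dZ_0(s)/\widehat A_0(s-)$. Take $t\in J_k$ with $k\le k_n$ and $t\le\sigma$. On $J_j\cap(0,t]$, the function $1/\widehat A_0(s-)$ is monotone and at most $2^{j+1}$. By (B.3),

$$|\zeta(t)|\le\frac1{\sqrt N}\sum_{j\le k}2^{j+1}W_j\le\frac{W^*+2^k\alpha/25}{\sqrt N}\le\frac1{25}+\frac{W^*}{\sqrt N}.\tag{B.9}$$

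In addition,

$$\Big|\frac{L_0(t)}{K^0(t)}-A(t)\Big|\le\frac{W_k}{\sqrt N}\le S(t)\Big(\frac1{100}+\frac{W^*}{\sqrt N}\Big).$$

Identity (B.2) reads $\widehat A_0(t)\{1-\zeta(t)\}=L_0(t)/K^0(t)$. Together with (B.8), this shows that, outside an event of vanishing probability,

$$0.9\,S(t)\le\widehat A_0(t)\le1.1\,S(t)\qquad\text{for all }t\le\sigma\wedge t_{k_n}.$$

If $\sigma\le t_{k_n}$, right-continuity would give $\widehat A_0(\sigma)\le S(\sigma)/2$, a contradiction. So $\sigma>t_{k_n}$.

For $t\in J_k$ with $k_0<k\le k_n$, (B.2) and (B.9) now give

$$\sqrt N|\widehat A_0-A|(t,y)\le W_k+1.1\,S(t)(W^*+2^k\alpha/25)\le\alpha/10+1.1\,S(t)W^*.$$

Since $\eta\to0$ and $\bar\tau=\tau$, we have $\sup\{S(t):L_0(t)<\eta\}\to0$ in probability. The last term is thus $o_{\mathbb P}(1)$, uniformly over the times at which the pooled estimator is used.

Finally, for $t>t_{k_n}$, monotonicity places both $\widehat A_0(t,y)$ and $A(t,y)$ in $[0,1.1\,S(t_{k_n})]$. This interval is contained in $[0,2.2\,\alpha N^{-1/2}]$.

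In view of (B.1), Steps 3 and 4 prove (3.2) with $\mathfrak t=t_{k_0}$. The last assertion of the theorem follows from (a) and (3.2) by letting $\mathfrak t_n\uparrow\tau$ slowly enough. □

## Appendix C. Proof of Corollary 3.3

On $\mathcal T_{\mathfrak t}$, the $\psi_{t,y}$ are uniformly bounded. We have $N\sum_iw_i^2=1$ and $\sqrt N\max_iw_i\to0$. The laws of the $O_i$ with $w_i>0$ converge uniformly in total variation to that of $O$. Lindeberg's theorem and (G.4) therefore give the finite-dimensional limits of (3.1).

By (G.4),

$$\mathrm E(\psi_{t,y}-\psi_{t',y'})^2\le\rho\{(t,y),(t',y')\}/K(\mathfrak t).$$

For any $\rho_n\downarrow0$, apply Lemma F.2(b) to the differences $\psi_{t,y}-\psi_{t',y'}$ at distance less than $\rho_n$, and pass from $P^\circ$ to $\bar P$ by Lemma F.1. This proves asymptotic $\rho$-equicontinuity. Since $\rho$ is totally bounded, (a) follows from [18, Theorems 1.5.4 and 1.5.7].

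For (b), take $\mathfrak t$ from (3.2) and $\mathfrak t'<\tau$ with $F_{1x}(\mathfrak t')>F_{1x}(\mathfrak t)$. Two points that are close enough for $\rho$ either both lie in $\mathcal T_{\mathfrak t'}$ or both have first coordinate above $\mathfrak t$. Part (a) and (3.2) thus give asymptotic equicontinuity on $\mathcal T$.

For $t\ge\tau$, (3.2) gives $\mathbb F_x(t,y)-\mathbb F_x(\infty,y)\to0$ in probability, and $\varphi_{t,y}=\varphi_{\infty,y}$ almost surely. So all finite-dimensional laws converge to those of $\mathbb G$. The last assertion is immediate from (B). □

## Appendix D. Proofs of Propositions 3.5 and 3.6

### Appendix D.1. The copula map

The following argument is that of [16] and [4]. We include it because our estimator need not be monotone.

Let $H_n$ have càdlàg margins, with $H_{n1}(0)=H_{n2}(-\infty)=0$ and $H_n(\infty,\infty)=1$. Suppose that $\sqrt N(H_n-F_x)\to X$ uniformly on $\mathcal T$, with $X$ uniformly $\rho$-continuous. We show that

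$$\sqrt N\{\Gamma(H_n)-\mathcal C_x\}\to\dot\Gamma(X)\quad\text{uniformly on }[0,1]^2.\tag{D.1}$$

Write $X=\widetilde X\circ(F_{1x},F_{2x})$. The function $\widetilde X$ is continuous and vanishes at $(0,1)$, $(1,0)$ and $(1,1)$.

At $q=H_{n1}^{-1}(u)$ we have $H_{n1}(q-)\le u\le H_{n1}(q)$, and the jumps of $H_{n1}$ are uniformly $o(N^{-1/2})$. Hence $u_n=F_{1x}(q)$ satisfies $\sqrt N(u_n-u)\to-\widetilde X(u,1)$ uniformly. Likewise $v_n=F_{2x}\{H_{n2}^{-1}(v)\}$ satisfies $\sqrt N(v_n-v)\to-\widetilde X(1,v)$. Up to a uniform $o(1)$, the left side of (D.1) equals

$$\widetilde X(u,v)+\sqrt N\{\mathcal C_x(u_n,v_n)-\mathcal C_x(u,v_n)\}+\sqrt N\{\mathcal C_x(u,v_n)-\mathcal C_x(u,v)\}.$$

For $u\in[\alpha,1-\alpha]$, the mean value theorem and $(\mathcal D)$ show that the second term converges uniformly to $-\mathcal C_x^{[1]}(u,v)\widetilde X(u,1)$. For other $u$, both this term and its proposed limit are bounded by $|\widetilde X(u,1)|+o(1)$, because copulas are 1-Lipschitz in each argument. This bound is small when $\alpha$ is small. The third term is handled symmetrically, and (D.1) follows.

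If the convergence of $H_n$ holds only on $\mathcal T_{\mathfrak t}$, the same proof gives (D.1) for $u\le u_0<F_{1x}(\mathfrak t)$, since then $q\le\mathfrak t$ for large $n$.

Proposition 3.5 now follows from Corollary 3.3 and the extended continuous mapping theorem [18, Theorem 1.11.1]. □

### Appendix D.2. Projection and Kendall's tau

Let $\mathcal L$ be the uniform closure of the linear space of functions $(t,y)\mapsto\operatorname{cov}(\varphi_{t,y},g)$, with $g$ bounded. A tight centred Gaussian process lies almost surely in the closed linear span of the sections of its covariance. By (G.4), $\mathbb G\in\mathcal L$ almost surely.

Let $d_n(X)$ be the uniform distance from $X$ to the set of functions $\sqrt N(H-F_w)$, where $H$ ranges over the distribution functions allowed for $\widetilde F_x$. Take $H$ with density $1+N^{-1/2}(g-\int g\,\mathrm dF_w)$ with respect to $F_w$. Since $F_w\to F_x$ in total variation, $d_n\{\operatorname{cov}(\varphi_\cdot,g)\}\to0$.

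Each $d_n$ is 1-Lipschitz, so $d_n(X_n)\to0$ whenever $X_n\to X\in\mathcal L$. The extended continuous mapping theorem gives $d_n(\mathbb F_x)\to0$ in probability, which is the first assertion. Hence $\sqrt N(\widetilde F_x-F_x)\rightsquigarrow\mathbb G+\beta$. Under $(\mathcal D)$, (D.1) then gives the statement on $\widetilde{\mathcal C}_x$.

For a distribution function $H$ with continuous margins, $\mathfrak T\{\Gamma(H)\}=4\int H\,\mathrm dH-1$. By Fubini's theorem, $\int F_x\,\mathrm dH=\int(1-H_1-H_2+H)\,\mathrm dF_x$. With $X_n=\sqrt N(H_n-F_x)$, it follows that

$$\sqrt N[\mathfrak T\{\Gamma(H_n)\}-\mathfrak T(\mathcal C_x)]=4\int X_n\,\mathrm dH_n+4\int\{X_n(t,y)-X_n(t,\infty)-X_n(\infty,y)\}\,\mathrm dF_x.$$

If $X_n\to X$ uniformly, with $X$ bounded and continuous, the right side tends to $\dot{\mathfrak T}(X)$. The limit in the proposition is therefore the Gaussian variable $\dot{\mathfrak T}(\mathbb G+\beta)$.

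Applying $\dot{\mathfrak T}$ to $(t,y)\mapsto\varphi_{t,y}$ gives $\varphi_{\mathfrak T}$. Since $\mathbb G$ is tight, $\sup_{t,y}\Sigma(\varphi_{t,y},\varphi_{t,y})<\infty$. Fubini's theorem therefore identifies the variance as $\Sigma(\varphi_{\mathfrak T},\varphi_{\mathfrak T})$. □

## Appendix E. Proof of Theorem 3.7

### Appendix E.1. Parts (a) and (b)

Let $\bar g=\mathrm E(g\mid O)-\mathrm Eg$, and let $\bar g_i$ be the same function computed at $x_i$. Choose versions bounded by $2\|g\|_\infty$. The likelihood ratio of $O_i$ is $1+\sqrt Nw_i\bar g_i(O_i)$. By Lemma F.4, $\mathrm E(\bar g_i-\bar g)^2(O_i)\to0$, uniformly over $i$ with $w_i>0$. Expanding the logarithm gives

$$\log\frac{\mathrm d\mathbb P^g}{\mathrm d\mathbb P}=\sqrt N\sum_iw_i\{\bar g(O_i)-\mathrm E\bar g(O_i)\}-\tfrac12\mathrm E\bar g^2+o_{\mathbb P}(1).\tag{E.1}$$

The experiments are thus locally asymptotically normal. Moreover, uniformly on $\mathcal T$,

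$$\sqrt N\Big(\sum_iw_iF_i^g-F_w\Big)=N\sum_iw_i^2\operatorname{cov}_{x_i}(\varphi_\cdot,g)\to\operatorname{cov}(\varphi_\cdot,g).$$

By (B) and (D.1),

$$\sqrt N(\mathcal C_n^g-\mathcal C_x)\to\dot\Gamma\{\beta+\operatorname{cov}(\varphi_\cdot,g)\}.\tag{E.2}$$

Put $\phi_{u,v}=\dot\Gamma(\varphi_\cdot)(u,v)$, a function of $Y$ that is almost surely constant when $u=1$. By (E.2) and (G.2), the derivative of the parameter at $(u,v)\in\mathcal U$ in the direction $g$ is

$$\operatorname{cov}(\phi_{u,v},g)=\mathrm E(\psi_{\phi_{u,v}}\bar g).$$

By (G.3), each $\psi_{\phi_{u,v}}$ is itself a score $\bar g$. Given finitely many points of $\mathcal U$, consider the finite-dimensional submodel spanned by the corresponding scores. Its information bound is their covariance matrix. The convolution theorem [18, Theorem 3.11.2] proves (a).

For (b), Theorem 3.1, Corollary 3.3 and (E.1) give joint weak convergence of $\mathbb F_x$ and the log-likelihood ratio. By Le Cam's third lemma [18, Theorem 3.10.7], under $\mathbb P^g$,

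$$\sqrt N(\widehat F_x-F_x)\rightsquigarrow\mathbb G+\beta+\operatorname{cov}(\varphi_\cdot,g).$$

Apply (D.1) and subtract (E.2). The limit is $\dot\Gamma(\mathbb G)$, whatever $g$ is. □

### Appendix E.2. Part (c)

Let $u_k=1-2^{-k}$. By $(\mathcal D)$, the function $\mathcal C_x^{[1]}(u_k,\cdot)$ passes continuously from $0$ to $1$. Choose $v_k$ at which it equals $1/2$. Then, almost surely,

$$\phi_k:=\phi_{u_k,v_k}=\mathbb I(Y_1\le t_k)\big[\mathbb I\{F_{2x}(Y_2)\le v_k\}-\tfrac12\big]+\text{a function of }Y_2.$$

The square of the bracket is $1/4$. With $s=t_{k-1}$, it follows that

$$\operatorname{var}(\phi_k\mid\mathcal G_s)=\tfrac14\operatorname{var}\{\mathbb I(Y_1>t_k)\mid\mathcal G_s\}.$$

Let $\mathcal H_s=\sigma\{\mathcal G_s,\,C\,\mathbb I(C\le s)\}$. By (G.1), $\psi_{\phi_j}$ is $\mathcal H_s$-measurable for $j<k$. Restrict to the event $\{C>s\}$, condition further on $Y$, and use (G.2) and (N). For some $c_1>0$ and all large $k$, this gives

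$$\mathrm E\operatorname{var}(\psi_{\phi_k}\mid\mathcal H_s)\ge K(s)\,\frac{\mathrm E\operatorname{var}(\phi_k\mid\mathcal G_s)}{K(s)^2}\ge c_1\varepsilon_{k-1}.$$

So the squared $L^2$ distance from $\psi_{\phi_k}$ to the span of its predecessors is at least $c_1\varepsilon_{k-1}$. The Gaussian variables $X_k=\dot\Gamma(\mathbb G)(u_k,v_k)$ have the same covariances as the $\psi_{\phi_k}$. Hence

$$\operatorname{var}(X_k\mid X_1,\dots,X_{k-1})\ge c_1\varepsilon_{k-1}.\tag{E.3}$$

Since (T) fails, $\sum_k\exp(-c_0/\varepsilon_{k-1})=\infty$ for some $c_0>0$. Put $\alpha=(c_0c_1)^{1/2}$, and suppose that a regular estimator exists. Its limit $\mathbb L$ is tight. There is therefore a finite partition of $[0,1]^2$ such that, with probability at least $1/2$, $\mathbb L$ oscillates by at most $\alpha$ on every piece [18, Theorem 1.5.6].

One piece contains the points $(u_k,v_k)$, $k\in I$, for a set $I$ of large indices over which the series still diverges. Let $k_*=\min I$, and let $Z$ be standard normal. For every finite $I'\subset I\setminus\{k_*\}$,

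$$\frac12\le\mathbb P\Big(\max_{k\in I'}|X_k-X_{k_*}|\le\alpha\Big)\le\prod_{k\in I'}\mathbb P\{|Z|\le(c_0/\varepsilon_{k-1})^{1/2}\}.$$

The first inequality follows from part (a) and Anderson's inequality. The second follows from (E.3) by successive conditioning. For all $z\ge0$ we have $\mathbb P(|Z|>z)\ge c_2e^{-z^2}$, with a universal $c_2>0$. The product therefore tends to zero as $I'$ exhausts $I\setminus\{k_*\}$, a contradiction. □

## Appendix F. Auxiliary lemmas

We keep the notation of Appendix B, for either stratification.

**Lemma F.1.** *For every bounded measurable $f(\ell,Y,C)$, put $\|f\|_*^2=\bar Pf^2+3P^\circ f^2$. Then*

$$|(\bar P-P^\circ)f|\le2ab\|f\|_*,\qquad\|f\|_*\le2(P^\circ f^2)^{1/2}+2ab\|f\|_\infty.$$

*Proof.* The first-order terms cancel within each slice, so

$$\bar P-P^\circ=\sum_iw_i\,\Delta_{\ell_i}\otimes(F_{x_i}-F^{\ell_i})\otimes(G_{x_i}-G^{\ell_i}).$$

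By convexity, $d(F_{x_i},F^{\ell_i})\le a$ and $d(G_{x_i},G^{\ell_i})\le b$. Factor each difference of densities as $(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$, and apply the Cauchy–Schwarz inequality on the product space. The integral of $f$ against the $i$th product is then at most

$$2ab\Big\{\int f(\ell_i,\cdot)^2\,\mathrm d(F_{x_i}+F^{\ell_i})\,\mathrm d(G_{x_i}+G^{\ell_i})\Big\}^{1/2}$$

in absolute value. The $w$-average of the integrals in braces is $\|f\|_*^2$. Jensen's inequality gives the first bound.

Applying that bound to $f^2$ gives $\|f\|_*^2\le4P^\circ f^2+2ab\|f\|_\infty\|f\|_*$, which implies the second. □

Call a class with envelope $\mathfrak F$ *polynomial* if, for every finitely supported probability measure $R$ and every $0<e<1$, it can be covered by $(D_0/e)^{D_0}$ balls of $L^2(R)$ with radius $e\|\mathfrak F\|_{R,2}$. The constant $D_0$ is universal in all our applications. For constant envelopes, taking sums, differences or squares only changes $D_0$. All the suprema that we use can be restricted to countable index sets.

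**Lemma F.2.** *Assume (W) and $\sqrt Nab=O(1)$.*

*(a) For a polynomial class and $\xi\ge1$, with probability at least $1-e^{-\xi}$,*

$$\sqrt N\sup_f|(P_n-P^\circ)f|\le D\{(\xi P^\circ\mathfrak F^2)^{1/2}+\xi\|\mathfrak F\|_\infty/\sqrt N\}.$$

*Here $D$ depends only on $D_0$, $\kappa$ and $\sup_n\sqrt Nab$.*

*(b) For a sequence of polynomial classes with a common constant envelope and $\sup_fP^\circ f^2\to0$, the left side tends to zero in probability.*

*Proof.* (a) Put $s_0=(P^\circ\mathfrak F^2)^{1/2}+\|\mathfrak F\|_\infty/\sqrt N$. By Lemma F.1, both $(\bar P\mathfrak F^2)^{1/2}$ and $\sqrt N\sup_f|(\bar P-P^\circ)f|$ are at most $Ds_0$. It remains to bound $\Xi=\sqrt N\sup_f|(P_n-\bar P)f|$.

Given the data, the symmetrized process is sub-Gaussian for $L^2(R_n)$, where $R_n=N\sum_iw_i^2\Delta_{(\ell_i,Y_i,C_i)}$. This is a probability measure with $R_n\le\kappa P_n$. Symmetrization and the entropy bound [18, Lemma 2.3.6 and Corollary 2.2.8] give $\mathrm E\Xi\le Ds_0$.

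We now use [11, Theorem 1.1]. It concerns a supremum $\Xi$ of sums of independent centred terms, not necessarily identically distributed. If the terms are bounded by $B$ and the sums have variance at most $V$, then

$$\mathbb P(\Xi\ge\mathrm E\Xi+z)\le\exp\Big\{-\frac{z^2}{2(V+2B\,\mathrm E\Xi)+3Bz}\Big\}.$$

Here $V\le\kappa\bar P\mathfrak F^2$ and $B=2\kappa\|\mathfrak F\|_\infty/\sqrt N$, which proves (a).

(b) The term $\sqrt N\sup_f|(\bar P-P^\circ)f|$ tends to zero by Lemma F.1. Part (a), applied to the squares, gives $\sup_fR_nf^2\le\kappa\sup_fP_nf^2\to0$ in probability. The entropy integral in the proof of (a) runs only up to $\sup_f\|f\|_{R_n,2}$. Bounded convergence therefore gives $\mathrm E\Xi\to0$. □

**Lemma F.3.** *Let $0\le t'<t''$ with $\min_\ell K^\ell(t'')>0$. Consider the three classes*

$$\Big\{\frac{\mathbb I(T>t,Y_2\le y)}{K^\ell(t)}\Big\},\qquad\{f^\circ_{t,y}\},\qquad\Big\{\int_J\frac{\mathrm dM^\ell}{K^\ell}\Big\},$$

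*indexed by $t\in[t',t'']$, $y\in[-\infty,\infty]$ and intervals $J\subset(t',t'']$. They are polynomial, also after multiplication by $\mathbb I_c$, with an envelope satisfying*

$$\mathfrak F\le3/K^\ell(t''),\qquad P^\circ(\mathbb I_c\mathfrak F^2)\le36A_c(t')/K^\ell(t'').$$

*The class $\{f_{t,y}:t\le\mathfrak t\}$ is polynomial with envelope $3/K(\mathfrak t)$. For the third class, the envelope may be chosen so that, in addition,*

$$P^\circ(\mathbb I_c\mathfrak F^2)\le6A_c(t')\{1/K^\ell(t'')-1/K^\ell(t')\}.$$

*Proof.* First consider functions $o\mapsto\nu_o(E)$, where $E$ ranges over rectangles in $\mathbb R^3$ and $\nu_o$ is a signed kernel of total variation at most $\mathfrak F(o)$. We have

$$\{\nu_o(E)-\nu_o(E')\}^2\le\mathfrak F(o)\,|\nu_o|(E\triangle E').$$

The measure $\int\mathfrak F(o)|\nu_o|\,\mathrm dR(o)$ has mass at most $R\mathfrak F^2$, and rectangles form a Vapnik–Chervonenkis class. Every such class of functions is therefore polynomial [18, Theorem 2.6.4].

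Take $E=\{(s,y_1',y_2'):s\le t<y_1',\ y_2'\le y\}$. The first term of $f^\circ_{t,y}$ comes from the kernel

$$\{\Delta_0(\mathrm ds)+\mathbb I(s<T)\,\mathrm d(1/K^\ell)(s)\}\otimes\Delta_{(T,Y_2)}.$$

The second comes from $\mathrm dM^\ell(s)/K^\ell(s)$ times the $P^\circ$-law of $Y$ given the stratum and $Y_1>s$. We take this law to be the zero measure when $A_c(s)=0$.

Restrict both kernels to $\{s\le t'',\,y_1'>t'\}$. Their total variations then add up to at most

$$\mathfrak F=\frac{3Q^*}{K^\ell(C\wedge t'')},\qquad Q^*=\mathbb I(Y_1>t')+\mathbb I(Y_1\le t')\frac{A_c(t')}{A_c(Y_1)}.$$

Since $A_c$ is continuous, $P^\circ(\mathbb I_cQ^{*2})\le2A_c(t')$. Under $G^\ell$, the mean of $K^\ell(C\wedge t'')^{-2}$ is $2/K^\ell(t'')-1$. Independence within the slice gives the constant $36$. The construction for $f_{t,y}$ is the same, with conditioning on $Y_2$ in place of the stratum.

For the third class, use the kernel $\mathrm dM^\ell/K^\ell$ on $(t',t'']$. Its total variation is at most

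$$\mathbb I(Y_1>t',C>t')\Big[\frac{\mathbb I(C\le t'')}{K^\ell(C)}+\Big\{\frac1{K^\ell(C\wedge t'')}-\frac1{K^\ell(t')}\Big\}\Big],$$

which is below the previous envelope. Let $v=1/K^\ell(t'')-1/K^\ell(t')$. On $\{C>t'\}$, the first summand has second moment $v$. The second has second moment

$$\int_{t'}^{t''}2\{1/K^\ell(s)-1/K^\ell(t')\}K^\ell(s)\,\mathrm d(1/K^\ell)(s)\le2v.$$

This gives the constant $6$. □

**Lemma F.4.** *Let $P,P'$ be probability measures, $\mathcal A$ a sub-$\sigma$-field, and $|g|\le1$. For versions bounded by one,*

$$P\big|\mathrm E_P(g\mid\mathcal A)-\mathrm E_{P'}(g\mid\mathcal A)\big|\le2\|P-P'\|_{\rm TV}.$$

*Proof.* Let $\varsigma$ be the sign of the difference, and put $f=\varsigma\{g-\mathrm E_{P'}(g\mid\mathcal A)\}$. The left side equals $Pf$, while $P'f=0$ and $|f|\le2$. □

## Appendix G. Auxiliary computations

### Appendix G.1. Properties of the influence function

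These identities belong to the theory of [15]; we give direct derivations. Let $\varphi$ and $\psi_\varphi$ be as in Remark 3.4, and put $\varphi_s=\mathrm E(\varphi\mid\mathcal G_s)$, so that $\varphi_{\mathfrak t}=\varphi$. Then

$$\psi_\varphi+\mathrm E\varphi=\frac{\varphi_{C\wedge\mathfrak t}}{K(C\wedge\mathfrak t)}-\int_0^{C\wedge\mathfrak t}\varphi_s\,\mathrm d(1/K)(s).\tag{G.1}$$

Indeed, for $\varphi=\mathbb I(Y_2\le y)$ both sides equal $\varphi$. For $\varphi=\mathbb I(Y_1>t,Y_2\le y)$, we have $\varphi_s=\mathbb I(Y_1>s)Q_{t,y}(s)$ up to time $t$, and $\varphi_s$ is constant afterwards. Both sides then equal $f_{t,y}$.

Integrate (G.1) over $C$, using $\mathrm dG_x/K=K\,\mathrm d(1/K)$. For $s\le\mathfrak t$, this gives

$$\mathrm E(\psi_\varphi\mid Y,C>s)=\frac{\varphi}{K(s)}-\int_0^s\varphi_{s'}\,\mathrm d(1/K)(s')-\mathrm E\varphi.\tag{G.2}$$

In particular, $\mathrm E(\psi_\varphi\mid Y)=\varphi-\mathrm E\varphi$.

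Next define the bounded function of $Y$

$$g_\varphi=\varphi+\int_0^{\mathfrak t}(\varphi-\varphi_s)\,\mathrm d(1/K)(s).$$

For each fixed $s$, $\mathrm E(g_\varphi\mid\mathcal G_s)$ is the right side of (G.1) evaluated at $C=s$. Since $C$ is independent of $Y$, that right side equals $\mathrm E(g_\varphi\mid O,C)$. It is a function of $O$ alone, so

$$\psi_\varphi=\mathrm E(g_\varphi\mid O)-\mathrm Eg_\varphi.\tag{G.3}$$

Consequently,

$$\mathrm E(\psi_\varphi\psi_{\varphi'})=\operatorname{cov}(\varphi,g_{\varphi'})=\Sigma(\varphi,\varphi').\tag{G.4}$$

Finally, if $\mathrm E\{\chi(O)\mid Y\}=\varphi-\mathrm E\varphi$, then $\mathrm E\{(\chi-\psi_\varphi)\psi_\varphi\}=\mathrm E\{(\chi-\psi_\varphi)g_\varphi\}=0$. This proves the identity in Remark 3.4.

### Appendix G.2. Sufficient conditions for the smoothness assumptions

Suppose that $F_z$ has a density $p_z$ with respect to a fixed measure, twice continuously differentiable in $z\in[x-2s_0,x+2s_0]$. Suppose also that $B=\sup_z|\ddot p_z|$ is integrable.

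Since $p_z\ge0$, Taylor's formula gives $|\dot p_z|\le p_z/s+Bs/2$ for $|z-x|\le s_0$ and $0<s\le s_0$. Where $p_z>0$, the choice $s^2=p_z/(B+p_z/s_0^2)$ yields

$$\dot p_z^2/p_z\le\tfrac94(B+p_z/s_0^2).$$

The Fisher information is thus bounded near $x$, so $z\mapsto F_z$ is Hellinger Lipschitz there. The same argument applies to $G_z$.

Suppose in addition that the set $\{p_z>0\}$ does not depend on $z$, and that $\sqrt N\sum_iw_i(x_i-x)^j\to\kappa_j$ for $j=1,2$. A Taylor expansion in $L^1$ gives the convergence in (B), with $\beta=\kappa_1\dot F_x+\kappa_2\ddot F_x/2$. This is the distribution function of a finite signed measure that is absolutely continuous with respect to $F_x$. It is therefore uniformly $\rho$-continuous.
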